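# A Short Proof of the Convergence Rate in Network Models with Nonparametric Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching agents on latent characteristics makes it possible to estimate covariate effects in a network without specifying how the fixed effects interact. Zeleneev (2026, Theorem 1) derives the convergence rate of a kernel estimator built on this idea. We give a short proof of that theorem. The key observation is that the covariates of two matched agents are exchangeable up to an error of the order of the bandwidth. One approximation then yields both the limit of the design matrix and the order of the matching bias. Everything else follows from second moments, with no concentration inequality and no expansion of the coupling function. The argument also removes one of the original assumptions, replaces sub-Gaussian errors by errors with bounded variance, and saves a logarithm.

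**Keywords:** network data, pairwise differencing, exchangeability

## 1 Introduction

Interactions in networks depend on characteristics that the researcher does not see, and these need not enter additively. Zeleneev (2026) accommodates them through the dyadic regression

$$
Y_{ij}=w(X_i,X_j)'\beta_0+g(\xi_i,\xi_j)+\varepsilon_{ij}, \tag{1.1}
$$

in which $X_i$ is observed, $\xi_i$ is latent, and $g$ is unknown. His estimator finds pairs $i,j$ that are close in an estimated pseudo-distance and compares their outcomes with third agents. His main theorem bounds its error in terms of the bandwidth $h_n$ and the accuracy of the estimated distances.

The delicate part is the matching bias. A matched pair differs in $\xi$ by $O(h_n)$, yet the bias must be shown to be $O(h_n^2)$. The original proof linearizes $g$ under an additional smoothness condition. It treats separately the configurations near a kink of $g$ and those near a discontinuity of the latent density, and it carries these cases through the projections of a U-statistic. Fluctuations are then controlled by a law of large numbers of Ahn and Powell (1993), the exponential inequality of Arcones (1995), and several applications of Bernstein's inequality.

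We obtain the cancellation from the regressor instead. The differenced regressor changes sign when $X_i$ and $X_j$ are interchanged, whereas the kernel-weighted distribution of the pair changes by only $O(h_n)$. The differenced coupling function is itself $O(h_n)$, so the bias is $O(h_n^2)$ for every Lipschitz $g$. A crude variance bound then suffices, because the resulting fluctuation $h_nn^{-1/2}$ is at most $h_n^2+n^{-1}$.

The closest earlier work is Zeleneev (2026), whose Appendix A.1 contains the only previous proof known to us. We take from it the decomposition of the estimation error, the elementary bounds on the kernel weights, and the form of the limiting design matrix. All three are derived again below.

The estimator belongs to the pairwise-difference family of Ahn and Powell (1993) and Honoré and Powell (2005). For observed matching variables, Han, Ren and Zhu (2017) study nonsmooth nuisance functions, and Cattaneo, Jansson and Nagasawa (2025) obtain a second-order bias expansion under differentiability conditions. The principle that bias in a partially linear model is a product of two approximation errors is familiar from Robinson (1988) and Yatchew (1997). Giné and Nickl (2008) exploit a related doubling of smoothness for a kernel U-statistic. Our contribution is a symmetry argument that delivers such a product when the matching distance itself depends on the covariates. The variance calculation is the usual count of overlapping indices, due to Hoeffding (1948).

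Section 2 defines the estimator and outlines the argument. Section 3 states the assumptions and the theorem, and Section 4 covers multivariate fixed effects. Complete proofs are in Appendix A. Appendix B shows that the omitted smoothness condition is a real restriction.

## 2 Estimation of the Semiparametric Model

### 2.1 The model and the estimator

There are $n$ agents with characteristics $Z_i=(X_i,\xi_i)$. The data are the $X_i$ and the undirected outcomes (1.1) for $i\ne j$. Write $W_{ij}=w(X_i,X_j)\in\mathbb R^p$ and $g_{ij}=g(\xi_i,\xi_j)$. For any dyadic array $V$, put $\Delta V_{ijk}=V_{ik}-V_{jk}$.

Given a parameter space $\mathcal B\ni\beta_0$, the squared pseudo-distance is

$$
d_{ij}^2=\min_{\beta\in\mathcal B}\mathbb E\Big[\big(\Delta g_{ijk}-\Delta W_{ijk}'(\beta-\beta_0)\big)^2\,\Big|\,Z_i,Z_j\Big].
$$

It is a function of $(Z_i,Z_j)$, and $d_{ij}^2=d_{ji}^2$. A first step supplies estimates $\hat d_{ij}^2\ge0$ for $i<j$, and we set $\hat d_{ji}^2=\hat d_{ij}^2$. They may depend on the data in any way, provided that

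$$
\max_{i\ne j}|\hat d_{ij}^2-d_{ij}^2|=O_p(R_n^{-1}) \tag{2.1}
$$

for some $R_n\to\infty$. This is condition (4.1) of Zeleneev (2026). That display is misprinted with a minimum, but the accompanying text and the proof use the maximum.

For a kernel $K$ and a bandwidth $h_n$, the estimator is

$$
\hat\beta=\Bigg(\sum_{i<j}K\Big(\frac{\hat d_{ij}^2}{h_n^2}\Big)\sum_{k\ne i,j}\Delta W_{ijk}\Delta W_{ijk}'\Bigg)^{-1}\sum_{i<j}K\Big(\frac{\hat d_{ij}^2}{h_n^2}\Big)\sum_{k\ne i,j}\Delta W_{ijk}\Delta Y_{ijk}.
$$

### 2.2 The matching bias: main insights

We first describe the argument informally. Let $f_x$ be the density of $\xi$ given $X=x$, and consider a pair with $Z_i=(x,s)$ and $Z_j=(y,s+h_nu)$. If $d_{ij}^2$ is locally quadratic with coefficient $c(x,y,s)$, the kernel-weighted density of $(s,u)$ is, to first order, proportional to

$$
K\big(c(x,y,s)u^2\big)f_x(s)f_y(s).
$$

The identity $d_{ij}^2=d_{ji}^2$ forces $c(x,y,s)=c(y,x,s)$, so this weight is symmetric in $(x,y)$. The regressor $\Delta W_{ijk}$ is antisymmetric in $(x,y)$, and $\Delta g_{ijk}$ does not involve $(x,y)$. Their product therefore integrates to zero against the weight, whatever the shape of $g$. Lemma A.1 makes this precise.

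## 3 Large Sample Theory

The assumptions are numbered as in Zeleneev (2026), and each is implied by its counterpart there. All constants appearing in them are positive and finite.

**Assumption 1.** The $Z_i$ are i.i.d. Given $Z_1,\dots,Z_n$, the errors $\varepsilon_{ij}=\varepsilon_{ji}$, $i<j$, are independent and centered, and the law of $\varepsilon_{ij}$ depends only on $(Z_i,Z_j)$.

**Assumption 2.**

- (i) The function $w$ is symmetric and bounded.
- (ii) The fixed effect takes values in a compact set $\mathcal E$.
- (iii) The function $g$ is symmetric and bounded, and $|g(s,r)-g(t,r)|\le\overline G|s-t|$ for $s,t,r\in\mathcal E$.
- (iv) $\mathbb E[\varepsilon_{ij}^2\mid Z_i,Z_j]\le\sigma^2$ a.s.

Part (iv) takes the place of a uniform sub-Gaussian bound.

**Assumption 3.** The fixed effect is scalar. Given $X=x$, it has a density $f_x$ on $\mathbb R$ that vanishes outside $\mathcal E$. For every $x$ in the support of $X$:

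- (i) $f_x\le\overline f$.
- (ii) $\mathbb P\big(f_x\text{ is continuous on }(\xi-\delta,\xi+\delta)\mid X=x\big)\ge1-\gamma\delta$ for $0<\delta<\overline\delta$.
- (iii) $f_x$ is $C_\xi$-Lipschitz on every interval contained in $\mathcal E$ on which it is continuous.

The densities may thus jump, and their supports may vary with $x$.

**Assumption 4.** Let $\mathcal C(x,y)=\mathbb E[(w(x,X)-w(y,X))(w(x,X)-w(y,X))']$.

- (i) With positive probability, $\mathcal C(X_1,X_2)$ is positive definite and $\int f_{X_1}f_{X_2}>0$.
- (ii) For each $\delta>0$ there is $C_\delta>0$ such that $d_{ij}^2\ge C_\delta$ a.s. on $\{|\xi_i-\xi_j|\ge\delta\}$.
- (iii) There is a function $c$ such that, a.s., $\underline c\le c(X_i,X_j,\xi_i)\le\overline c$ and

$$
\big|d_{ij}^2-c(X_i,X_j,\xi_i)(\xi_j-\xi_i)^2\big|\le L|\xi_j-\xi_i|^3.
$$

Neither continuity nor symmetry of $c$ is assumed.

**Assumption 5.**

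- (i) $K:\mathbb R_+\to\mathbb R$ is Lipschitz and vanishes outside $[0,1]$, and $\mu_K=\int K(u^2)\,du>0$.
- (ii) $h_n\to0$, $\liminf nh_n>0$, and $R_nh_n^2\to\infty$.

The kernel may take negative values. Part (ii) relaxes the original requirement $nh_n/\ln n\to\infty$.

**Theorem 1.** *If (2.1) and Assumptions 1–5 hold, then $\hat\beta$ is well defined with probability approaching one, and*

$$
\hat\beta-\beta_0=O_p\left(h_n^2+\frac{R_n^{-1}}{h_n}+\frac{R_n^{-1}}{h_n^2}\,n^{-1/2}+n^{-1}\right). \tag{3.1}
$$

Theorem 1 of Zeleneev (2026) asserts (3.1) with $(\ln n/n)^{1/2}$ in place of $n^{-1/2}$, under stronger hypotheses. It follows immediately. In both statements (2.1) is a hypothesis, and we do not revisit the separate results that verify it for particular first steps.

**Remark 3.1.** The original theorem also imposes an Assumption 6, which requires $g$ to admit a linearization with quadratic remainder away from the diagonal. Remark 4.1 of that paper indicates that without it the bias bound becomes $h_n$. Theorem 1 shows that the bound $h_n^2$ survives.

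## 4 Extension to Multivariate Fixed Effects

Zeleneev (2026, Remark 4.2) notes that the rate carries over to $\xi\in\mathbb R^m$ once the conditions are restated. The same is true of our proof. The restated conditions are as follows.

- Absolute values become Euclidean norms. Intervals become balls in Assumption 3(ii) and line segments in Assumption 3(iii).
- In Assumption 4(iii), $c$ is a symmetric matrix with eigenvalues in $[\underline c,\overline c]$, and the leading term is $(\xi_j-\xi_i)'c(X_i,X_j,\xi_i)(\xi_j-\xi_i)$.
- In Assumption 5, $\mu_K=\int_{\mathbb R^m}K(\|u\|^2)\,du>0$ and $\liminf nh_n^m>0$.

**Theorem 2.** *With these modifications, Theorem 1 holds for every fixed $m\ge1$.*

## Appendix A: Proofs

Throughout, $h=h_n$, $n$ is large, and $C$ denotes constants that depend only on the quantities in the assumptions. Besides elementary moment inequalities and Fubini's theorem, we use only Lebesgue's differentiation theorem (Folland, 1999, Section 3.4): if $F$ is locally integrable on $\mathbb R^m$, then for almost every $s$,

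$$
\int_{\|u\|\le1}|F(s+\delta u)-F(s)|\,du\to0\quad\text{as }\delta\downarrow0.
$$

### A.1 Auxiliary lemmas

Assumption 4(iii) gives $d_{ij}^2\ge\frac12\underline c(\xi_i-\xi_j)^2$ when $|\xi_i-\xi_j|\le\underline c/(2L)$. Assumption 4(ii) and the boundedness of $\mathcal E$ cover larger distances. Hence $d_{ij}^2\ge c_0(\xi_i-\xi_j)^2$ a.s. for some $c_0\in(0,\underline c]$. Put $\alpha=(2/c_0)^{1/2}$ and

$$
J_{ij}=h^{-1}\mathbf 1\{|\xi_i-\xi_j|\le\alpha h\},\qquad \eta_n=h^{-2}\max_{i\ne j}|\hat d_{ij}^2-d_{ij}^2|.
$$

Let $\hat\kappa_{ij}$, $\kappa_{ij}$ and $\kappa_{ij}^0$ be the values of $h^{-1}K(\cdot/h^2)$ at $\hat d_{ij}^2$, at $d_{ij}^2$ and at $c(X_i,X_j,\xi_i)(\xi_j-\xi_i)^2$, respectively.

If $J_{ij}=0$, the last two points exceed $2h^2$, and the first exceeds $h^2$ provided $\eta_n\le1$. The corresponding weights then vanish. Since $K$ is bounded and Lipschitz, it follows that

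$$
|\kappa_{ij}|\le CJ_{ij},\qquad|\kappa_{ij}-\kappa_{ij}^0|\le ChJ_{ij},\qquad|\hat\kappa_{ij}-\kappa_{ij}|\le C\eta_nJ_{ij}, \tag{A.1}
$$

where the second bound uses Assumption 4(iii) and the third holds on $\{\eta_n\le1\}$. Since $f_x\le\overline f$, we also have

$$
\mathbb E[J_{ij}\mid Z_i,X_j]\le C,\qquad\mathbb E[J_{ij}J_{i'j'}]\le\begin{cases}C,&\{i,j\}\ne\{i',j'\},\\ C/h\le Cn,&\{i,j\}=\{i',j'\}.\end{cases} \tag{A.2}
$$

For distinct pairs, this follows by first integrating out an agent who belongs to only one of them.

**Lemma A.1 (Approximate exchangeability).** *Let $\psi:\mathbb R^2\to\mathbb R$ be measurable, with $|\psi(s,t)|\le M$ whenever $|s-t|\le\alpha h$. Define*

$$
\Lambda_\psi(x,y)=\iint K\big(c(x,y,s)u^2\big)\,\psi(s,s+hu)\,f_x(s)f_y(s)\,du\,ds.
$$

*Then, almost surely,*

- *(i) $\big|\mathbb E[\kappa_{12}\psi(\xi_1,\xi_2)\mid X_1,X_2]-\Lambda_\psi(X_1,X_2)\big|\le CMh$;*
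- *(ii) $\Lambda_\psi(X_1,X_2)=\Lambda_\psi(X_2,X_1)$.*

*Proof of Part (i).* We first check that, for $0<|v|<\overline\delta/2$,

$$
\int|f_y(s+v)-f_y(s)|\,ds=2\int\big(f_y(s)-f_y(s+v)\big)_+\,ds\le C|v|. \tag{A.3}
$$

The equality holds because both functions integrate to one. By Assumption 3(ii), the points $s$ for which $f_y$ is not continuous on the segment from $s$ to $s+v$ contribute at most $2\gamma|v|$ to the second integral. For any other $s$ with $f_y(s)>0$, let $s'$ be the first zero of $f_y$ along that segment, or $s'=s+v$ if there is none. The segment from $s$ to $s'$ lies in $\mathcal E$, so Assumption 3(iii) gives

$$
f_y(s)-f_y(s+v)\le f_y(s)-f_y(s')\le C_\xi|v|.
$$

These points $s$ lie in the bounded set $\mathcal E$, which proves (A.3).

By (A.1) and (A.2), replacing $\kappa_{12}$ with $\kappa_{12}^0$ changes the conditional expectation in (i) by at most $CMh$. Substituting $\xi_1=s$ and $\xi_2=s+hu$, the new expectation at $(X_1,X_2)=(x,y)$ is

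$$
\iint K\big(c(x,y,s)u^2\big)\,\psi(s,s+hu)\,f_x(s)f_y(s+hu)\,du\,ds.
$$

Only $|u|\le\alpha$ contributes, and $K$ and $f_x$ are bounded. By (A.3), this integral is within $CMh$ of $\Lambda_\psi(x,y)$.

*Proof of Part (ii).* Apply Assumption 4(iii) to both sides of $d_{12}^2=d_{21}^2$ and divide by $(\xi_1-\xi_2)^2$. This gives

$$
|c(X_1,X_2,\xi_1)-c(X_2,X_1,\xi_2)|\le2L|\xi_1-\xi_2|\quad\text{a.s.}
$$

Hence, for almost every value $(x,y)$ of $(X_1,X_2)$ and almost every $s$ with $f_x(s)>0$,

$$
|c(x,y,s)f_y(t)-c(y,x,t)f_y(t)|\le2L\overline f\,|t-s|\quad\text{for a.e. }t\in\mathbb R. \tag{A.4}
$$

Average over $|t-s|\le\delta$ and let $\delta\downarrow0$. Lebesgue's theorem, applied to the essentially bounded functions $f_y$ and $c(y,x,\cdot)f_y$, shows that $c(x,y,s)=c(y,x,s)$ for almost every $s$ with $f_x(s)f_y(s)>0$. These are the only $s$ that enter $\Lambda_\psi$. ∎

For an array $\phi=(\phi_{ijk})$, define

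$$
T_n(\phi)=\frac1{n(n-1)(n-2)}\sum_{i,j,k\text{ distinct}}\kappa_{ij}\phi_{ijk},
$$

and let $\hat T_n(\phi)$ be the same average with weights $\hat\kappa_{ij}$.

**Lemma A.2 (Second moments).**

- *(i) If $\phi_{ijk}$ is a scalar function of $(Z_i,Z_j,Z_k)$ with $|\phi_{ijk}|\le M$ whenever $J_{ij}\ne0$, then $\operatorname{Var}T_n(\phi)\le CM^2/n$.*
- *(ii) $\mathbb E\|T_n(\Delta W\Delta\varepsilon)\|^2\le C/n^2$.*

*Proof of Part (i).* Terms indexed by disjoint triples $(i,j,k)$ and $(i',j',k')$ are independent. There are $O(n^5)$ overlapping pairs of triples, of which $O(n^4)$ have $\{i,j\}=\{i',j'\}$. By (A.1) and (A.2), the covariance is at most $CM^2n$ for these and at most $CM^2$ for the others. The variance is therefore at most $CM^2n^{-6}(n^4\cdot n+n^5)$.

*Proof of Part (ii).* Condition on $Z_1,\dots,Z_n$. The inner product of two terms has conditional mean zero unless they share an error, and its conditional mean is always at most $CJ_{ij}J_{i'j'}$. Triples that share an error involve at most four agents in total, so there are $O(n^4)$ such pairs. If in addition $\{i,j\}=\{i',j'\}$, then $k=k'$, which leaves $O(n^3)$ pairs. By (A.2), the second moment is at most $Cn^{-6}(n^3\cdot n+n^4)$. ∎

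### A.2 Proof of Theorem 1

Let

$$
A_n=T_n(\Delta W\Delta W'),\qquad B_n=T_n(\Delta W\Delta g),\qquad C_n=T_n(\Delta W\Delta\varepsilon),
$$

and define $\hat A_n,\hat B_n,\hat C_n$ in the same way from $\hat T_n$. All summands are symmetric in $i,j$. Thus, whenever $\hat A_n$ is invertible,

$$
\hat\beta-\beta_0=\hat A_n^{-1}(\hat B_n+\hat C_n).
$$

Recall that $\Delta W$ is bounded and that $|\Delta g_{ijk}|\le\overline G\alpha h$ whenever $J_{ij}\ne0$.

**Step 1: Means.** Lemma A.1(i) with $\psi\equiv1$ gives

$$
\mathbb EA_n=\mathbb E[\kappa_{12}\,\mathcal C(X_1,X_2)]=A+O(h),\qquad A=\mathbb E[\Lambda_1(X_1,X_2)\,\mathcal C(X_1,X_2)].
$$

Here $\Lambda_1(x,y)=\mu_K\int c(x,y,s)^{-1/2}f_x(s)f_y(s)\,ds\ge0$ does not depend on $n$. Since $\mathcal C$ is positive semidefinite, Assumption 4(i) makes $A$ positive definite.

Next, condition on $Z_3=(x_3,r)$, which is independent of $(Z_1,Z_2)$. Take $\psi(s,t)=g(s,r)-g(t,r)$ on $\mathcal E^2$ and $\psi=0$ elsewhere. Lemma A.1(i) with $M=\overline G\alpha h$ gives, uniformly in $(x_3,r)$,

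$$
\mathbb E\big[\kappa_{12}\Delta W_{123}\Delta g_{123}\mid Z_3=(x_3,r)\big]=\mathbb E\big[\big(w(X_1,x_3)-w(X_2,x_3)\big)\Lambda_\psi(X_1,X_2)\big]+O(h^2).
$$

By Lemma A.1(ii), the integrand on the right changes sign when the i.i.d. variables $X_1$ and $X_2$ are interchanged. Its expectation is therefore zero, and $\mathbb EB_n=O(h^2)$.

**Step 2: Fluctuations.** Apply Lemma A.2(i) to the entries of $A_n$ with $M=C$ and to those of $B_n$ with $M=Ch$. Together with Step 1, Lemma A.2(ii) and Chebyshev's inequality, this yields

$$
A_n=A+o_p(1),\qquad B_n=O_p(h^2+hn^{-1/2}),\qquad C_n=O_p(n^{-1}). \tag{A.5}
$$

**Step 3: Estimated weights.** By (2.1) and Assumption 5(ii), $\eta_n=O_p(R_n^{-1}h^{-2})=o_p(1)$. On $\{\eta_n\le1\}$, (A.1) gives the pathwise bound

$$
\|\hat T_n(\phi)-T_n(\phi)\|\le C\eta_n\cdot\frac1{n(n-1)}\sum_{i\ne j}J_{ij}\|\bar\phi_{ij}\|,\qquad\bar\phi_{ij}=\frac1{n-2}\sum_{k\ne i,j}\phi_{ijk}.
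$$

By (A.2), the average over $i\ne j$ has mean $O(1)$ for $\phi=\Delta W\Delta W'$ and mean $O(h)$ for $\phi=\Delta W\Delta g$. For $\phi=\Delta W\Delta\varepsilon$, the summands of $\bar\phi_{ij}$ are independent and centered given $Z_1,\dots,Z_n$. Hence $\mathbb E[\|\bar\phi_{ij}\|^2\mid Z_1,\dots,Z_n]\le C/n$, and the average has mean $O(n^{-1/2})$. Markov's inequality, applied to these three averages, gives

$$
\hat A_n-A_n=o_p(1),\qquad\hat B_n-B_n=O_p\Big(\frac{R_n^{-1}}h\Big),\qquad\hat C_n-C_n=O_p\Big(\frac{R_n^{-1}}{h^2}n^{-1/2}\Big). \tag{A.6}
$$

By (A.5) and (A.6), $\hat A_n$ is invertible with probability approaching one, and $\hat A_n^{-1}=O_p(1)$. Adding the bounds on $\hat B_n$ and $\hat C_n$ and using $hn^{-1/2}\le h^2+n^{-1}$ proves (3.1). ∎

### A.3 Proof of Theorem 2

Normalize $J_{ij}$ and the three kernel weights by $h^{-m}$ instead of $h^{-1}$. Then (A.1) is unchanged, and (A.2) holds because $h^{-m}\le Cn$. The proof of (A.3) takes place along line segments, so it still applies. The substitution $\xi_2=s+hu$ has Jacobian $h^m$, which gives Lemma A.1(i) with $u'c(x,y,s)u$ in place of $c(x,y,s)u^2$.

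In Lemma A.1(ii), put $t=s+\delta u$. The counterpart of (A.4) is

$$
\big|u'\big(c(x,y,s)-c(y,x,s+\delta u)\big)u\big|\,f_y(s+\delta u)\le2L\overline f\,\delta\quad\text{for a.e. }u\text{ with }\|u\|\le1.
$$

Integrating over the unit ball and applying Lebesgue's theorem gives

$$
f_y(s)\int_{\|u\|\le1}\big|u'\big(c(x,y,s)-c(y,x,s)\big)u\big|\,du=0
$$

for almost every $s$ with $f_x(s)>0$. The two symmetric matrices therefore agree almost everywhere on $\{f_xf_y>0\}$, as required.

Finally, $\Lambda_1(x,y)=\mu_K\int(\det c(x,y,s))^{-1/2}f_x(s)f_y(s)\,ds$, so $A$ is again positive definite. Lemma A.2 and the rest of Section A.2 do not involve the dimension. ∎

## Appendix B: Illustration of Remark 3.1

Let $\xi\sim U[0,1]$ and $X\sim\text{Bernoulli}(1/2)$ be independent, and take $w(x,y)=\mathbf 1\{x=y\}$ and $g(s,r)=|s+r-1|$. Given $Z_i$ and $Z_j$, the regressor $\Delta W_{ijk}$ is centered and independent of $\Delta g_{ijk}$. Hence

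$$
d_{ij}^2=\int_0^1\big(|\xi_i-r|-|\xi_j-r|\big)^2dr=(\xi_i-\xi_j)^2-\tfrac23|\xi_i-\xi_j|^3\ge\tfrac13(\xi_i-\xi_j)^2.
$$

Also $\mathcal C(0,1)=1$. With independent standard normal errors, Assumptions 1–4 hold, so Theorem 1 covers this model.

Assumption 6 of Zeleneev (2026) would require a function $G$ such that

$$
g(s,r)-g(t,r)-G(s,r)(s-t)=O(\delta^2)\quad\text{whenever }|t-s|\le\delta<|s-r|.
$$

At $(s,r)=(1/4,3/4)$, the remainders for $t=s+\delta$ and $t=s-\delta$ sum to $-2\delta$ for any choice of $G$. That assumption therefore fails in this model.
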